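# A Gehan-type estimator without contamination bias for the accelerated failure time model with clustered and censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators for the accelerated failure time model limit the influence of outliers, but they keep a bias that does not shrink with the sample size. For independent observations this bias is unavoidable. We show that within-cluster dependence allows it to be removed. Suppose that each record, consisting of time, status and covariates, may be replaced by an outlier that is independent of the errors and of the other members. We construct a Gehan-type estimator whose weights are signed and are computed from a member's cluster mates. When the errors are dependent, it is root-$N$ consistent and asymptotically normal for every outlier fraction below one, under regularity conditions. No parametric form is assumed for the errors, their dependence, the censoring or the outliers. In a random-intercept model we determine the minimax rate jointly in the outlier fraction, the correlation and the cluster sizes. The familiar design-effect weights attain this rate. Finally, we show that no polynomial rate is possible when outliers of unknown distribution are added to the true covariates.

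## 1 Introduction

The accelerated failure time (AFT) model is often fitted to clustered survival data by Gehan-type rank methods (Jin et al. 2006). Wang and Fu (2011) and Chiou et al. (2014) used the within-cluster correlation to reduce variance. For independent data, Heller (2007) and Salibián-Barrera and Yohai (2008) gave estimators that resist outlying covariates. Fu et al. (2021) pursued both aims with two weights. The weight $\omega_i=\{1+(n_i-1)\bar\rho\}^{-1}$ accounts for correlation and cluster size, and a weight $h_{ik}$ discounts leverage points. Discounting reduces the bias without removing it. In their contaminated simulations the bias of the affected coefficient is about $-0.09$, with both 50 and 100 clusters.

For independent observations with a fraction $\alpha$ of arbitrary outliers, a worst-case bias of order $\alpha$ cannot be avoided (He and Simpson 1993; Chen et al. 2018). Consistency is known in uncensored regression models where only the responses are corrupted (Bhatia et al. 2017; Diakonikolas et al. 2026). Those results do not cover outlying covariates.

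In this paper we show that the correlation itself can remove the bias. Genuine members of a cluster are dependent, whereas an independently generated outlier is unrelated to its mates. Outliers therefore cancel from every covariance between mates. What remains is a censored AFT model with a signed error distribution, to which Gehan's comparisons still apply. This gives root-$N$ inference even when most records are outliers. In a random-intercept model with correlation of order $\rho$, we prove that the minimax rate is
$$
\Big(\sum_i n_i\Big)^{-1/2}+\min\Big[\alpha,\ \Big\{\sum_i\frac{n_i(n_i-1)\varrho^2}{1+(n_i-1)\varrho}\Big\}^{-1/2}\Big],\qquad \varrho=(1-\alpha)^2\rho .
$$

Our outlier model applies the independent contamination model of Alqallaf et al. (2009) to the members of a cluster. That independent contamination only rescales off-diagonal covariances is used in covariance estimation (Lounici and Pacreau 2023). Hall and Zhou (2003) and Gassiat et al. (2022) used dependence between coordinates to identify mixtures and deconvolution models. We also borrow indicator instruments from Domínguez and Lobato (2004) and cross-fitting from Chernozhukov et al. (2018). To our knowledge, the semiparametric estimator and the minimax rate are new, even without censoring.

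Section 2 gives the model, the estimator and its asymptotic properties. Section 3 gives the optimal rates. Section 4 discusses limitations, and the proofs are in the Appendices.

## 2 Weighted estimating functions

### 2.1 The AFT model with outliers

There are $N$ independent clusters, and member $k$ of cluster $i$ follows
$$
\log T_{ik}=X_{ik}^{\rm T}\beta_0+\epsilon_{ik},\qquad k=1,\dots,n_i .
$$
Let $c_{ik}\in(-\infty,\infty]$ be the logarithm of its censoring time. A *record* is a triple $o=(y,\Delta,x)\in\mathbb R\times\{0,1\}\times\mathbb R^p$, with residual $e_b(o)=y-x^{\rm T}b$. The genuine record is $o(\epsilon_{ik},X_{ik},c_{ik})$, where
$$
o(\epsilon,x,c)=\big((x^{\rm T}\beta_0+\epsilon)\wedge c,\ I(x^{\rm T}\beta_0+\epsilon\le c),\ x\big).
$$
The observed record $O_{ik}$ is the genuine one if $B_{ik}=0$ and an outlier $O^\dagger_{ik}$ if $B_{ik}=1$. The indicators $B_{ik}$ are not observed. Put $V_{ik}=(X_{ik},c_{ik},B_{ik},O^\dagger_{ik})$.

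We also observe a vector $W_i$. It contains $n_i$, the cluster-level covariates, and any other correctly recorded variables that link the members. The main assumption, C2 below, is that given $W_i$ the members are linked only through their errors. The four components of $V_{ik}$ may depend on each other in any way. Thus censoring, the chance of being an outlier and the outlier's value may all depend on the true covariates.

### 2.2 Weights built from cluster mates

Let $m_k(w)$ be the law of $O_{ik}$ given $W_i=w$, and let $\hat m_{ik}$ estimate $m_k(W_i)$. Write $\delta_o$ for a point mass and $R(g)=\int g\,dR$. Given cluster weights $\omega_i$, define signed measures on pairs of records by
$$
\hat K_i=\omega_i\sum_{k\ne l}(\delta_{O_{ik}}-\hat m_{ik})\otimes(\delta_{O_{il}}-\hat m_{il}),\qquad \hat K=N^{-1}\sum_i\hat K_i. \tag{1}
$$
For $\zeta=(\tau,\tau',t,v,v')\in\mathbb R^3\times\mathbb R^{2p}\times\mathbb R^{2p}$, put $a_v(o_1,o_2)=I\{(x_1,x_2)\le v,\ e_b(o_2)\ge t\}$. Vector inequalities are read coordinatewise. Let
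$$
\begin{aligned}
g_{b,\zeta}(o_1,\dots,o_4)={}&\Delta_1\,I\{\tau\le e_b(o_1)\le\tau'\wedge e_b(o_3)\}\\
&\times\{a_v(o_1,o_2)a_{v'}(o_3,o_4)-a_{v'}(o_1,o_2)a_v(o_3,o_4)\}.
\end{aligned}
$$
The proposed estimating functions are
$$
\hat S(b;\zeta)=(\hat K\otimes\hat K)(g_{b,\zeta}). \tag{2}
$$

To see their form, suppose that $W_i$ defines finitely many strata and that $\hat m_{ik}$ is the empirical law in the stratum. With $e_{ik}=e_b(O_{ik})$, (2) becomes
$$
N^{-2}\sum_{i,k}\sum_{j,l}\omega_i\omega_j\{h_{ik}(v)h_{jl}(v')-h_{ik}(v')h_{jl}(v)\}\,\Delta_{ik}\,I(\tau\le e_{ik}\le\tau'\wedge e_{jl}),
$$
where
$$
h_{ik}(v)=\sum_{r\ne k}\Big\{a_v(O_{ik},O_{ir})-\int a_v(O_{ik},o)\,\hat m_{ir}(do)\Big\}.
$$
This is a weighted Gehan function. Within a covariate window, $h_{ik}$ is the number of mates still at risk at residual time $t$, minus its estimated expectation. No observation has to be flagged as an outlier.

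Let $\mu$ be the standard normal law of $\zeta$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. The estimator $\hat\beta$ minimizes $\|\hat S(b)\|_\mu$ over a compact set $\mathbb B$, up to a tolerance $N^{-1}$.

### 2.3 Asymptotic properties

Write $|R|$ for the total variation norm of a signed measure, and $\|R\|_{\mathcal H}=\sup_{g\in\mathcal H}|R(g)|$. Let $\mathcal F$ consist of the indicators
$$
I\{s\le e_b(o)\le s',\ x\le v,\ \Delta\ge j\},\qquad s\in\mathbb R,\ s'\le\infty,\ b\in\mathbb B,\ v\in\mathbb R^p,\ j\in\{0,1\}.
$$
The design of the genuine pairs is described by the following finite measure on $(x,c)=(x_1,x_2,c_1,c_2)$:
$$
G(\cdot)={\rm E}\Big[\omega_i\sum_{k\ne l}(1-B_{ik})(1-B_{il})\,I\{(X_{ik},X_{il},c_{ik},c_{il})\in\cdot\}\Big].
$$
We use the following conditions.

**C1.** The clusters are identically distributed, $n_i$ is bounded, $\beta_0$ is interior to $\mathbb B$, and $\omega_i$ is a fixed positive bounded function of $W_i$.

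**C2.** Given $W_i$, the error vector and $V_{i1},\dots,V_{in_i}$ are mutually independent. Every pair $(\epsilon_{ik},\epsilon_{il})$, $k\ne l$, has the same conditional distribution $F_2$, which is free of $W_i$ and has continuous marginal $F$.

**C3.** Under $G$, $x_1$ is integrable and is not concentrated on an affine hyperplane.

**C4.** The function $D(s,t)=F_2(s,t)-F(s)F(t)$ is not identically zero and has bounded continuous derivatives up to order two. In addition, one of the following holds.

- (a) $D$ is real analytic.
- (b) $G(c_1\wedge c_2>y\mid x)>0$ for all $y$ and almost all $x$, and either $D$ has no zero or the support of $x$ under $G$ is connected.

**C5.** One of the following holds.

- (a) $W_i$ takes finitely many values, and $\hat m_{ik}$ is the empirical law of $\{O_{jk}:W_j=W_i\}$.
- (b) The clusters are split into halves, and $\hat m_{ik}=\hat m_k(W_i)$ with $\hat m_k$ computed from the half not containing $i$. The norms $|\hat m_k(w)|$ are bounded by a constant, and $\int\|\hat m_k(w)-m_k(w)\|_{\mathcal F}^2\,dP_W(w)=o_p(N^{-1/2})$.

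**C6.** Under $G$, $c_1-x_1^{\rm T}\beta_0$ has no finite atom.

The requirement $D\not\equiv0$ says only that mates have dependent errors. Case C4(a) covers dependent normal and multivariate $t$ errors with any length of follow-up. Condition C3 is the only limit on the amount of contamination.

Case C5(b) allows continuous cluster-level covariates. For example, suppose that $W_i$ has finite-valued components and one scalar component with normal or lighter tails, which outliers leave intact. Suppose also that the law of the other entries of $O_{ik}$ is Lipschitz in this component in total variation. Averaging those entries over cells of width $N^{-1/3}$ makes the integral $O_p(N^{-2/3}\log N)$.

**Theorem 1.** *Under C1–C5, $\hat\beta-\beta_0=O_p(N^{-1/2})$. In case C5(a), suppose further that up to $\gamma N$ clusters are rewritten arbitrarily after the data have been inspected, with $W_i$ kept in its finite range. Then*
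$$
{\rm E}|\hat\beta-\beta_0|\le C(N^{-1/2}+\gamma),
$$
*where $C$ depends on the outliers only through $G$.*

Let $K_i$ be $\hat K_i$ with $m_k(W_i)$ in place of $\hat m_{ik}$, and let $K={\rm E}K_i$. Define
$$
S(b;\zeta)=(K\otimes K)(g_{b,\zeta}),\qquad \psi_i(\zeta)=(K_i\otimes K+K\otimes K_i)(g_{\beta_0,\zeta}).
$$

**Theorem 2.** *Under C1–C6, $S$ has a derivative $J$ at $\beta_0$ in $L^2(\mu)$, and $\Gamma=\int JJ^{\rm T}d\mu$ is nonsingular. Moreover,*
$$
N^{1/2}(\hat\beta-\beta_0)=-N^{-1/2}\sum_i\Gamma^{-1}\!\int J\psi_i\,d\mu+o_p(1)\ \xrightarrow{d}\ {\rm N}(0,\Sigma),
$$
*where $\Sigma=\Gamma^{-1}{\rm Cov}(\int J\psi_i\,d\mu)\,\Gamma^{-1}$. The summands are bounded, and the estimator $\hat\Sigma$ below is consistent.*

The estimate and its covariance are obtained as follows.

Step 1. Form $\hat K$ and compute $\hat\beta$.

Step 2. For each coordinate vector $u_j$, put $\hat J_j=N^{1/4}\{\hat S(\hat\beta+N^{-1/4}u_j)-\hat S(\hat\beta)\}$. Put $\hat\Gamma=\int\hat J\hat J^{\rm T}d\mu$.

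Step 3. Put $\hat\psi_i(\zeta)=(\hat K_i\otimes\hat K+\hat K\otimes\hat K_i)(g_{\hat\beta,\zeta})$ and $\hat\Sigma=N^{-1}\sum_i(\hat\Gamma^{-1}\int\hat J\hat\psi_i\,d\mu)^{\otimes2}$.

None of these steps uses the outlier fraction. As an extreme example, 90% of the records may follow an AFT model with a different coefficient and independent errors drawn from the same $F$. The estimator still converges to $\beta_0$ at rate $N^{-1/2}$.

## 3 Optimal rates

### 3.1 Outlier fraction, correlation and cluster sizes

We now let the correlation be weak and the cluster sizes be unbounded. The sizes $n_i\ge1$ are fixed, $\mathbb B$ is compact with nonempty interior, and
$$
\epsilon_{ik}=\rho^{1/2}\xi_i+\eta_{ik},\qquad 0\le\rho\le1 .
$$
The variables $\xi_i$, $\eta_{ik}$ and $(X_{ik},c_{ik})$ form three independent i.i.d. families, with the following laws.

- The intercept $\xi_i$ is bounded and has a continuous distribution.
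- The error $\eta_{ik}$ has a positive real analytic density $f$ with $|f'|+|f''|\le Cf$. Logistic and Student $t$ densities qualify.
- The pair $(X_{ik},c_{ik})$ has law $G_1$, under which $X_{ik}$ is bounded and is not concentrated on an affine hyperplane.

Each record is independently replaced, with probability $\alpha\in[0,1]$, by a draw from an arbitrary unknown law $Q$. Put
$$
\varrho=(1-\alpha)^2\rho,\qquad \omega_i=\frac1{1+(n_i-1)\varrho},\qquad \Omega=\sum_i\omega_in_i(n_i-1),\qquad \mathcal I=\varrho^2\Omega,
$$
and $M=\sum_in_i$. Assume that no cluster contributes more than half of $\Omega$. When $\Omega>0$, let $w_i=\omega_in_i(n_i-1)/\Omega$.

The estimator is defined in two cases.

- If $\mathcal I^{-1/2}\le\alpha$, compute $\hat\beta$ as in Section 2.2, with every $\hat m_{ik}$ equal to $\hat m=\sum_{j,l}(w_j/n_j)\delta_{O_{jl}}$. Use $\Omega^{-1}$ in place of $N^{-1}$ in (1) and in the tolerance.
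- Otherwise replace $\hat K$ by $\hat P\otimes\hat P$, where $\hat P$ is the empirical law of all $M$ records, and use tolerance $M^{-1}$.

This estimator uses $\alpha$ and $\rho$. It does not use $f$, $G_1$, $Q$ or the law of $\xi_i$.

**Theorem 3.** *Let $\mathcal R=M^{-1/2}+\min(\alpha,\mathcal I^{-1/2})$. For each $\gamma>0$ there are constants $C,c_0>0$, not depending on $\alpha$, $\rho$, $N$ or the cluster sizes, such that*
$$
\sup_{\beta_0\in\mathbb B,\,Q}P(|\hat\beta-\beta_0|>C\mathcal R)\le\gamma,\qquad
\inf_{\tilde\beta}\ \sup_{\beta_0\in\mathbb B,\,Q}P(|\tilde\beta-\beta_0|\ge c_0\mathcal R)\ge\tfrac14 .
$$
*The infimum is over all estimators, including those that know everything except $\beta_0$ and $Q$.*

For fixed $0<\alpha<1$, consistent estimation is therefore possible if and only if $\mathcal I\to\infty$. Independent errors give $\mathcal I=0$ and the classical rate $M^{-1/2}+\alpha$.

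For clusters of equal size $n\ge2$, $\mathcal I^{-1/2}$ has order $1/(n\varrho N^{1/2})$ when $n\varrho\le1$, and order $(M\varrho)^{-1/2}$ when $n\varrho\ge1$. With $\varrho>0$ fixed, the uncontaminated rate $M^{-1/2}$ is attained, even with only two large clusters. The weights that achieve these rates have exactly the form used by Fu et al. (2021), with $\varrho$ measuring the correlation that survives contamination.

### 3.2 Outliers added to the covariates

In the simulations of Fu et al. (2021), a constant is added to a covariate with probability 0.05. A record altered in this way keeps its true response, so it stays correlated with its mates and C2 fails. When the law of the additions is unknown, no method can extend Theorem 1 to this case.

Let the cluster sizes be bounded and let the scalars $X_{ik}$ be i.i.d. ${\rm N}(0,\sigma_X^2)$. Let the errors be independent of the covariates and centered normal, with variance $\sigma_1^2+\sigma_2^2$ and within-cluster covariance $\sigma_2^2$. Censoring is independent of covariates and errors. The recorded covariate is $X_{ik}+U_{ik}$, where the $U_{ik}$ are i.i.d. and independent of everything else.

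**Theorem 4.** *Fix $\alpha>0$ and a neighborhood of a point $(\beta_0,\sigma_X,\sigma_1,\sigma_2)$ with $\beta_0\ne0$ and $\sigma_X,\sigma_1>0$. For every $\gamma>0$ and every sequence of estimators $\tilde\beta$,*
$$
\liminf_{N\to\infty}\ \sup P(|\tilde\beta-\beta|\ge N^{-\gamma})\ge\tfrac12 .
$$
*The supremum is over parameters in the neighborhood, with $\beta$ the coefficient, and over laws of $U_{ik}$ with $P(U_{ik}\ne0)\le\alpha$.*

## 4 Discussion

Within-cluster correlation is usually treated as a matter of variance, and outliers as a matter of bias. The results above show that the correlation also determines whether the bias can be removed. Theorem 3 quantifies how much correlation is needed.

The method treats as genuine whatever is dependent within clusters. Dependence among outliers, covariates or censoring times must therefore be explained by $W_i$. Theorem 4 shows that some restriction on the outliers is necessary. Theorem 3 concerns member-level covariates and gives rates rather than sharp constants. We do not claim semiparametric efficiency. The criterion is not convex, and its computation and finite-sample behavior have not been studied here.

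## Appendix A: Three lemmas

Throughout, $C$ and $c_0$ denote positive constants that may change from line to line.

**Lemma 1.** *Under C1 and C2, with $\kappa=F_2-F\otimes F$ and for bounded $\phi,\phi'$,*
$$
K(\phi\otimes\phi')=\iint\phi\{o(\epsilon_1,x_1,c_1)\}\,\phi'\{o(\epsilon_2,x_2,c_2)\}\,\kappa(d\epsilon)\,G(dx,dc). \tag{A.1}
$$

*Proof.* Given $W_i$ and the errors, the records are independent. The conditional mean of $\phi(O_{ik})$ is $\phi_k(\epsilon_{ik})+{\rm E}\{B_{ik}\phi(O_{ik}^\dagger)\mid W_i\}$, where
$$
\phi_k(s)={\rm E}[(1-B_{ik})\,\phi\{o(s,X_{ik},c_{ik})\}\mid W_i].
$$
The outlier term does not involve the errors. Hence ${\rm Cov}\{\phi(O_{ik}),\phi'(O_{il})\mid W_i\}=\kappa(\phi_k\otimes\phi'_l)$. Multiply by $\omega_i$, sum over $k\ne l$ and take expectations, using the conditional independence of $V_{ik}$ and $V_{il}$. $\square$

Now consider any measure $K$ of the form (A.1), where $\kappa$ is a finite signed measure and $D(z)=\kappa\{\epsilon\ge z\}$ is continuously differentiable. For $\kappa=F_2-F\otimes F$, this $D$ is the function in C4. Write $D_1,D_2$ for its partial derivatives, and put
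$$
z=(s,t),\qquad \theta=b-\beta_0,\qquad x\theta=(x_1^{\rm T}\theta,x_2^{\rm T}\theta),\qquad \chi_b=I(z\le c-xb).
$$
A genuine record has residual $(\epsilon_k-x_k^{\rm T}\theta)\wedge(c_k-x_k^{\rm T}b)$. Therefore
$$
K\{x\le v,\ e_b(o_1)\ge s,\ e_b(o_2)\ge t\}=\int_{x\le v}\chi_b\,D(z+x\theta)\,dG,
$$
$$
K\{x\le v,\ \Delta_1=1,\ e_b(o_1)\in ds,\ e_b(o_2)\ge t\}=-\int_{x\le v}\chi_b\,D_1(z+x\theta)\,dG\,ds .
$$
Let tildes denote a second copy of $(x,c)$. Substituting into $(K\otimes K)(g_{b,\zeta})$ gives
$$
S(b;\zeta)=\iint_{x\le v,\ \tilde x\le v'}\int_{[\tau,\tau']}\chi_b\tilde\chi_b\,L\{z+x\theta,(\tilde x-x)\theta\}\,ds\,dG\,d\tilde G, \tag{A.2}
$$
where $L(z,d)=D(z)D_1(z+d)-D_1(z)D(z+d)$. In particular, $S(\beta_0)=0$.

The part of $L$ that is linear in $d$ is
$$
\dot L(z,d)=D(z)\,d^{\rm T}\nabla D_1(z)-D_1(z)\,d^{\rm T}\nabla D(z).
$$
Define $J(\zeta)^{\rm T}u$ by the right side of (A.2), with $b=\beta_0$ and with $\dot L\{z,(\tilde x-x)u\}$ in place of $L$.

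Call a symmetric function $D$ *admissible* if it meets the requirements of C4 and is of one of two types:

- it tends to zero as $|z|\to\infty$; or
- it equals $\bar F(s)\bar F(t)$ for an analytic survival function $\bar F$.

The function in C4 is admissible, because it is symmetric and $|D(s,t)|\le\min\{F(s),1-F(s)\}$.

**Lemma 2.** *Let $G$ satisfy C3 and be invariant under exchange of the two members. Let $\mathcal D$ be a family of admissible functions whose derivatives of orders 0 to 2 are uniformly bounded. Suppose $\mathcal D$ is compact under locally uniform convergence of these derivatives. Then*
$$
\|S(b)\|_\mu\ge c_0|b-\beta_0|\qquad\text{for all }D\in\mathcal D\text{ and }b,\beta_0\in\mathbb B .
$$
*For fixed $D$ and $\beta_0$, $\|S(\beta_0+\theta)-J^{\rm T}\theta\|_\mu=o(|\theta|)$ and $\Gamma$ is nonsingular.*

*Proof.* Step 1. Let $E$ be a lower-left quadrant in case C4(a), and $E=\mathbb R^2$ in case C4(b). Consider the following identities on $E$:
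$$
D\,\nabla D(\cdot+d)=D(\cdot+d)\,\nabla D, \tag{A.3}
$$
$$
D\,\nabla(d^{\rm T}\nabla D)=(d^{\rm T}\nabla D)\,\nabla D. \tag{A.4}
$$

We first show that (A.3) forces $d=0$ if $D$ is analytic or has no zero. The ratio $D(\cdot+d)/D$ is locally constant on the part of $E$ where $D\ne0$. By analytic continuation in case (a), or connectedness in case (b), $D(\cdot+d)=\lambda D$ on $\mathbb R^2$. Here $\lambda\ne0$, so $D(z+jd)=\lambda^jD(z)$ for all integers $j$. If $D$ vanishes at infinity, this forces $d=0$. In the product case, letting $s,t\to-\infty$ gives $\lambda=1$. Letting only one argument tend to $-\infty$ then gives $\bar F(\cdot+d_1)=\bar F=\bar F(\cdot+d_2)$, so $d=0$.

Next, (A.4) always forces $d=0$. The identity holds on all of $\mathbb R^2$, by continuation in case (a). So $d^{\rm T}\nabla D/D$ is constant on each component of $\{D\ne0\}$. If $D(z)\ne0$, then $D(z+rd)=e^{\lambda r}D(z)$ up to the first zero of $D$ in either direction. By continuity there is no such zero, and the formula holds for all real $r$. If $D$ vanishes at infinity, this forces $d=0$. In the product case $D>0$, so $D(\cdot+d)=e^\lambda D$ and the previous argument applies.

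Step 2. Suppose $\|S(b)\|_\mu=0$. Let $\bar\chi(z,x)=G(z\le c-xb\mid x)$. The sets indexed by $(\tau,\tau',v,v')$ in (A.2) determine a signed measure in $(s,x,\tilde x)$. Hence, for almost all $(x,\tilde x)$ and almost all $z$,
$$
\bar\chi(z,x)\,\bar\chi(z,\tilde x)\,L(z+x\theta,d)=0,\qquad d=(\tilde x-x)\theta .
$$
The first two factors are positive on a lower-left quadrant, and everywhere in case (b). By continuity, the first coordinate of (A.3) holds on a set $E$ as in Step 1. Exchanging the two members and using the symmetry of $G$ and $D$ gives the second coordinate. If $D$ is analytic or has no zero, Step 1 yields $d=0$ almost everywhere.

In the remaining case the support of $x$ is connected. The set of $d$ satisfying (A.3) on $\mathbb R^2$ is closed, so it contains $(\tilde x-x)\theta$ for all $x,\tilde x$ in the support. These vectors form a connected set containing 0. If this set is not $\{0\}$, it contains nonzero $d_j\to0$. Dividing (A.3) by $|d_j|$ and passing to a subsequence gives (A.4) with $|d|=1$, which is impossible.

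In every case $(\tilde x_1-x_1)^{\rm T}\theta=0$ almost everywhere, and C3 gives $\theta=0$. The same argument with $\dot L$ and (A.4) shows that $\|J^{\rm T}u\|_\mu=0$ implies $u=0$. So $\Gamma$ is nonsingular.

Step 3. If the lower bound fails, there are convergent sequences $D^{(j)}$, $\beta_0^{(j)}$, $b^{(j)}$ along which $\|S^{(j)}(b^{(j)})\|_\mu/|\theta^{(j)}|\to0$ and $\theta^{(j)}/|\theta^{(j)}|\to u$. We have $|L(z,d)|\le C|d|$ uniformly over $\mathcal D$, and the indicators $\chi$ converge for almost all $z$. Apply dominated convergence in (A.2). The ratio $S^{(j)}(b^{(j)})/|\theta^{(j)}|$ converges in $L^2(\mu)$ to $S(b)/|\theta|$ if the limit $\theta$ is nonzero, and to $J^{\rm T}u$ otherwise. Both limits are nonzero by Step 2, which is a contradiction. The same convergence, with $D$ and $\beta_0$ fixed, gives differentiability. $\square$

Let $Z_1,Z_2,\dots$ be finitely many independent variables. A *chaos of order $q$ and size at most $\sigma$* is a sum $R=\sum_AR_A$, over index sets $A$ with at most $q$ elements, with these properties:

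- $R_A$ is a signed measure depending only on $(Z_a)_{a\in A}$;
- $R_A$ has mean zero in each of these variables when the others are held fixed;
- $|R_A|\le r_A$ for constants satisfying $\sum_Ar_A^2\le\sigma^2$.

Let $\mathcal H$ be a uniformly bounded class whose $L^2(P)$ covering numbers at radius $r\le1$ are at most $(C/r)^C$ for every probability $P$. All classes used below have this property, being built from a fixed number of half-space indicators. They are Borel-parametrized by Euclidean sets, so the usual measurability conditions hold.

**Lemma 3.** *The following hold, with constants depending only on $q$ and the bounds for $\mathcal H$.*

*(i) A chaos of order $q$ and size at most $\sigma$ satisfies ${\rm E}\|R\|_{\mathcal H}\le C\sigma$.*

*(ii) If $R,R'$ have order $q$ and sizes at most $\sigma,\sigma'$, then $R\otimes R'$ has order $2q$ and size at most $C\sigma\sigma'$.*

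*(iii) Let $\Lambda_1,\dots,\Lambda_N$ be i.i.d. signed measures with $|\Lambda_i|\le1$ and $\sup_{g\in\mathcal H}{\rm E}\Lambda_i(g)^2\le y^2$, where $N^{-1/4}\le y\le1/2$. Then*
$$
{\rm E}\Big\|N^{-1/2}\sum_i(\Lambda_i-{\rm E}\Lambda_i)\Big\|_{\mathcal H}\le Cy\log(1/y).
$$

*Proof.* (i) The term $A=\emptyset$ is immediate. Consider the terms with $j\ge1$ indices. By decoupling, we may use an independent copy of the sample in each of the $j$ arguments, at the cost of a factor depending on $j$ (de la Peña and Giné 1999, Theorem 3.1.1). Symmetrize the copies one at a time. Given the samples, the result is a Rademacher chaos of degree $j$. By the Cauchy–Schwarz inequality, its squared $L^2$ increments satisfy
$$
\sum_AR_A(g-g')^2\le\sigma^2\int(g-g')^2\,dP. \tag{A.5}
$$
Here $P$ is proportional to the sum of the variation measures of the $R_A$, weighted by $|R_A|$. The expected oscillation of such a chaos is at most a constant times the integral of the $(j/2)$th power of its metric entropy (ibid., Corollary 5.1.8). By (A.5) this is at most $C\sigma$. The value at any fixed $g$ also has $L^2$ norm at most $C\sigma$.

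(ii) Apply the Hoeffding decomposition to each $R_A\otimes R'_{A'}$. Its component on an index set $E$ vanishes unless $A\triangle A'\subset E\subset A\cup A'$, and has norm at most $4^qr_Ar'_{A'}$. For such $E$ we can write $A=A_1\cup T$ and $A'=A_2\cup T$, with $A_1\cup A_2=E$ and $T\cap E=\emptyset$. By the Cauchy–Schwarz inequality in $T$, the squared norm of the total component on $E$ is at most
$$
C\sum_{A_1\cup A_2=E}\Big(\sum_{A\supset A_1}r_A^2\Big)\Big(\sum_{A'\supset A_2}r'^2_{A'}\Big).
$$
Sum over $E$, noting that each $A$ has at most $2^q$ subsets.

(iii) As in (A.5), the functions $\Lambda\mapsto\Lambda(g)$ have polynomial uniform covering numbers. Their entropy integral satisfies $\mathcal J(y)\le Cy\{\log(1/y)\}^{1/2}$. Theorem 2.1 of van der Vaart and Wellner (2011) bounds the expectation by $C\mathcal J(y)\{1+\mathcal J(y)/(y^2N^{1/2})\}$, which gives the claim. $\square$

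## Appendix B: Proofs of Theorems 1 and 2

Put $\|R\|_*=\sup_{\phi,\phi'\in\mathcal F}|R(\phi\otimes\phi')|$. When either pair $(o_1,o_2)$ or $(o_3,o_4)$ is fixed, $g_{b,\zeta}$ is a difference of two functions of the other pair, each zero or of the form $\phi\otimes\phi'$. Thus
$$
|(R\otimes R')(g_{b,\zeta})|\le2\min(\|R\|_*|R'|,\ |R|\,\|R'\|_*). \tag{B.1}
$$

**Proof of Theorem 1.** Put $\nu_{ik}=\delta_{O_{ik}}-m_k(W_i)$ and $\pi_{ik}=\hat m_{ik}-m_k(W_i)$. Then $\hat K=K+R_0+R_1$, where $R_0=N^{-1}\sum_i(K_i-K)$ and
$$
R_1=N^{-1}\sum_i\omega_i\sum_{k\ne l}(\pi_{ik}\otimes\pi_{il}-\nu_{ik}\otimes\pi_{il}-\pi_{ik}\otimes\nu_{il}).
$$
All these measures have bounded total variation.

In case C5(a), $\pi_{ik}$ is the stratum average of the $\nu_{jk}$. Hence $R_1=-N^{-1}\sum_i\omega_i\sum_{k\ne l}\pi_{ik}\otimes\pi_{il}$. Lemma 3(i) and (ii), applied within strata given the $W_i$, yield ${\rm E}\|R_1\|_*\le C/N$.

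In case C5(b), treat each half conditionally on the other. The first term of $R_1$ is $o_p(N^{-1/2})$ by Markov's inequality. The other two are averages of bounded i.i.d. signed measures with mean zero. Their second moments at $\phi\otimes\phi'$ are uniformly $o_p(1)$. Lemma 3(iii) therefore gives $\|R_1\|_*=o_p(N^{-1/2})$.

With the clusters as the independent variables, $R_0$ is a chaos of size at most $CN^{-1/2}$. So $R_0\otimes R_0$ has size at most $C/N$. Put $\Lambda_i=K_i\otimes K+K\otimes K_i$. By (B.1) and Lemma 3, uniformly in $(b,\zeta)$,
$$
\hat S(b;\zeta)=S(b;\zeta)+N^{-1}\sum_i(\Lambda_i-{\rm E}\Lambda_i)(g_{b,\zeta})+o_p(N^{-1/2}). \tag{B.2}
$$
It follows that $\sup_{b,\zeta}|\hat S-S|=O_p(N^{-1/2})$. In case C5(a) this supremum has mean at most $CN^{-1/2}$, whatever the outliers. By Lemma 2 and $S(\beta_0)=0$,
$$
c_0|\hat\beta-\beta_0|\le\|S(\hat\beta)\|_\mu\le2\sup_{b,\zeta}|\hat S-S|+N^{-1}. \tag{B.3}
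$$
This proves the first claim.

For the second, a stratum with $N_w$ clusters contributes to $N\hat K$ a fixed multiple of
$$
\sum_{k\ne l}\Big(\sum_{i:W_i=w}\delta_{O_{ik}}\otimes\delta_{O_{il}}-N_w\,\hat m_k\otimes\hat m_l\Big).
$$
Adding or deleting one cluster changes this by a bounded amount in total variation. Rewriting $\gamma N$ clusters therefore changes $\hat S$ by at most $C\gamma$, and (B.3) applies again. $\square$

**Proof of Theorem 2.** Lemma 2 gives the claims about $J$ and $\Gamma$.

The map $b\mapsto g_{b,\zeta}(o_1,\dots,o_4)$ is constant near $\beta_0$ unless there is a tie at $\beta_0$. A tie means that $e_{\beta_0}(o_1)=e_{\beta_0}(o_3)$, or that a residual equals $\tau$, $\tau'$ or $t$. By (A.1), C6 and the continuity of $F$, the residual $e_{\beta_0}(o_1)$ has no atom under the variation measure of $K$. So ties of the first kind are null for the mean variation measure of $\Lambda_i$. Ties of the second kind are null for $\mu$-almost every $\zeta$. For such $\zeta$, dominated convergence gives
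$$
{\rm E}\sup_{|b-\beta_0|\le r}\Lambda_i(g_{b,\zeta}-g_{\beta_0,\zeta})^2\to0\qquad(r\downarrow0). \tag{B.4}
$$

For $r_N\downarrow0$, let
$$
\Xi_N(\zeta)=\sup_{|b-\beta_0|\le r_N}\Big|N^{-1/2}\sum_i(\Lambda_i-{\rm E}\Lambda_i)(g_{b,\zeta}-g_{\beta_0,\zeta})\Big|.
$$
Lemma 3(iii) gives ${\rm E}\,\Xi_N(\zeta)\to0$ for almost every $\zeta$, and Lemma 3(i) gives ${\rm E}\sup_\zeta\Xi_N\le C$. Hence $\|\Xi_N\|_\mu^2\le\sup_\zeta\Xi_N\int\Xi_N\,d\mu=o_p(1)$.

Note that ${\rm E}\psi_i=2S(\beta_0)=0$. Combining the last bound with (B.2) and Lemma 2, we obtain
$$
N^{1/2}\hat S(\beta_0+N^{-1/2}u)=J^{\rm T}u+\Psi_N+o_p(1),\qquad\Psi_N=N^{-1/2}\sum_i\psi_i,
$$
in $L^2(\mu)$, uniformly over bounded sets of $u$. Let $u^*=-\Gamma^{-1}\int J\Psi_N\,d\mu$. Then
$$
\|J^{\rm T}u+\Psi_N\|_\mu^2=\|J^{\rm T}u^*+\Psi_N\|_\mu^2+(u-u^*)^{\rm T}\Gamma(u-u^*).
$$
Both $u^*$ and $N^{1/2}(\hat\beta-\beta_0)$ are $O_p(1)$, and $\beta_0$ is interior to $\mathbb B$. The definition of $\hat\beta$ therefore forces their difference to be $o_p(1)$. The $\psi_i$ are bounded and i.i.d., so the central limit theorem applies.

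It remains to treat $\hat\Sigma$. Differentiability of $S$, Theorem 1 and $\sup|\hat S-S|=O_p(N^{-1/2})$ give $\|\hat J-J\|_\mu=o_p(1)$. By (B.1),
$$
|\hat\psi_i(\zeta)-\Lambda_i(g_{\hat\beta,\zeta})|\le C\Big(\|\hat K-K\|_*+\sum_k\|\pi_{ik}\|_{\mathcal F}\Big).
$$
The square of the right side has average $o_p(1)$ over $i$ in both cases of C5. Together with (B.4), this gives $N^{-1}\sum_i\|\hat\psi_i-\psi_i\|_\mu^2=o_p(1)$. The law of large numbers now gives $\hat\Sigma\to\Sigma$ in probability. $\square$

## Appendix C: Proof of Theorem 3

For the upper bounds, condition on the $\xi_i$. The records are then independent. Those in cluster $i$ have law $P_i=(1-\alpha)P_i^\circ+\alpha Q$, where $P_i^\circ$ is the genuine law. Lemma 2 is used with $G=G_1\otimes G_1$.

**Upper bound when $\mathcal I^{-1/2}\le\alpha$.** Here $\mathcal I\ge1$. Put
$$
\bar P=\sum_iw_iP_i,\qquad\Pi_i=P_i-\bar P,\qquad\tilde K=\sum_iw_i\,\Pi_i\otimes\Pi_i .
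$$
The law $Q$ cancels from $\Pi_i$. Since $f'$ is integrable and $\xi_i$ is bounded, $|\Pi_i|\le C\varrho^{1/2}$ and $|\tilde K|\le C\varrho$.

The measure $\tilde K$ has the form (A.1) with $D=\varrho D_{\rho,H}$, where $H=\sum_iw_i\delta_{\xi_i}$ and
$$
D_{\rho,H}(s,t)={\rm Cov}_{\xi\sim H}\{\ell_\rho(s,\xi),\ell_\rho(t,\xi)\},\qquad\ell_\rho(s,\xi)=\int_0^\xi f(s-\rho^{1/2}y)\,dy .
$$
For every $\rho\in[0,1]$, the function $D_{\rho,H}$ is symmetric and analytic, and it vanishes at infinity. Its diagonal is positive when $H$ is nondegenerate, because $\ell_\rho$ is strictly increasing in $\xi$. Its derivatives up to order two are uniformly bounded and jointly continuous in $(s,t,\rho,H)$. Here $H$ ranges over the laws on a fixed compact interval, with the weak topology. Consequently, for each $y>0$, Lemma 2 applies to the family
$$
\{D_{\rho,H}:0\le\rho\le1,\ {\rm Var}(H)\ge y^2/8\}.
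$$

We have ${\rm Var}(H)=\frac12\sum_{i\ne j}w_iw_j(\xi_i-\xi_j)^2$. Also $\sum_{i\ne j}w_iw_j\ge\frac12$, because $\max_iw_i\le\frac12$. By Markov's inequality, the pairs with $|\xi_i-\xi_j|\le y$ have total weight at most $\frac14$, except with probability at most $4P(|\xi_1-\xi_2|\le y)$. Choose $y$ so that this is at most $\gamma/2$. Outside the exceptional event, ${\rm Var}(H)\ge y^2/8$. The function $\tilde S(b;\zeta)=(\tilde K\otimes\tilde K)(g_{b,\zeta})$ then satisfies
$$
\tilde S(\beta_0)=0,\qquad\|\tilde S(b)\|_\mu\ge c_0\varrho^2|b-\beta_0|. \tag{C.1}
$$

Let $\nu_{ik}=\delta_{O_{ik}}-P_i$ and $\bar\nu=\hat m-\bar P=\sum_{i,k}(w_i/n_i)\nu_{ik}$. Expanding $\hat K$ gives
$$
\hat K-\tilde K=\frac1\Omega\sum_i\omega_i\sum_{k\ne l}\nu_{ik}\otimes\nu_{il}+\sum_{i,k}\frac{w_i}{n_i}(\nu_{ik}\otimes\Pi_i+\Pi_i\otimes\nu_{ik})-\bar\nu\otimes\bar\nu .
$$
Each of the three terms is a chaos of size at most $C\Omega^{-1/2}$:

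- The first has squared size at most $C\Omega^{-2}\sum_i\omega_i^2n_i(n_i-1)\le C/\Omega$.
- The second has squared size at most $C\varrho\sum_iw_i^2/n_i\le C/\Omega$, because $\varrho w_i/n_i=\varrho\omega_i(n_i-1)/\Omega\le1/\Omega$.
- The third has size at most $C\sum_iw_i^2/n_i$, by Lemma 3(ii). This is at most $C\Omega^{-1/2}$, because $w_i^2\le w_i\le n_i^2/\Omega$ gives $w_i/n_i\le\Omega^{-1/2}$.

By Lemma 3,
$$
{\rm E}\sup_{b,\zeta}|\hat S-\tilde S|\le C(\varrho\,\Omega^{-1/2}+\Omega^{-1})\le2C\varrho^2\mathcal I^{-1/2}.
$$
The tolerance $\Omega^{-1}$ is also at most $\varrho^2\mathcal I^{-1/2}$. Now (C.1), the argument of (B.3) and Markov's inequality give $|\hat\beta-\beta_0|\le C\mathcal I^{-1/2}$ with probability at least $1-\gamma$.

**Upper bound when $\mathcal I^{-1/2}>\alpha$.** Let $P^\circ=\sum_i(n_i/M)P_i^\circ$. Then $\hat P-P^\circ$ is a chaos of size at most $C(M^{-1/2}+\alpha)$, since its nonrandom part has norm at most $2\alpha$. The measure $P^\circ\otimes P^\circ$ has the form (A.1) with $D(s,t)=\bar F_{\rho,H}(s)\bar F_{\rho,H}(t)$, where
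$$
\bar F_{\rho,H}(s)=\int P(\eta_{11}\ge s-\rho^{1/2}\xi)\,H(d\xi),\qquad H=\sum_i(n_i/M)\delta_{\xi_i}.
$$
As $\rho$ and $H$ vary, these functions again form a compact admissible family. Lemmas 2 and 3 give ${\rm E}|\hat\beta-\beta_0|\le C(M^{-1/2}+\alpha)$.

**Lower bound.** Fix an interior point $\beta^*$ of $\mathbb B$ and a unit vector $d$. Let the coefficient be $\beta(u)=\beta^*+ud$ for small $u\ge0$. Suppose a path of data laws indexed by $u$ has Fisher information at most $\mathcal I'$. Then its laws at $0$ and $u$ differ by at most $u\mathcal I'^{1/2}/2$ on any event. When this is at most $1/2$, every estimator errs by at least $u/2$ with probability at least $1/4$ under one of the two laws.

First keep $Q$ fixed. Even when the intercepts and the genuine uncensored data are revealed, the information is at most $CM$. This gives the term $M^{-1/2}$.

For the other term, let $\alpha>0$. Put $f_{u,\xi}(y,x)=f(y-x^{\rm T}\beta(u)-\rho^{1/2}\xi)$ and $\bar f_u={\rm E}_\xi f_{u,\xi}$. Define $q_u$ by
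$$
\alpha q_u=\bar f_0-(1-\alpha)\bar f_u .
$$
Since $\bar f_u\le e^{Cu}\bar f_0$, for $u\le c_0\alpha$ the function $q_u$ is a conditional density with $q_u\ge\bar f_0/2$. Generate an outlier by drawing $(x,c)$ from $G_1$, drawing $y$ from $q_u(\cdot,x)$, and censoring $y$ at $c$.

It suffices to bound the information in the uncensored triples $(y,x,c)$. Given the intercept $\xi$, the triples in a cluster are i.i.d. Their density with respect to $dy\,dG_1$ is
$$
p_{u,\xi}=\bar f_0+(1-\alpha)(f_{u,\xi}-\bar f_u).
$$
Write $\dot p$ for the derivative in $u$. The assumptions on $f$, $\xi$ and $X$, together with $q_u\ge\bar f_0/2$, give
$$
p_{u,\xi}\ge c_0\bar f_0,\qquad|p_{u,\xi}-\bar f_0|+|\dot p_{u,\xi}|\le C\varrho^{1/2}\bar f_0,\qquad{\rm E}_\xi\,\dot p_{u,\xi}=0. \tag{C.2}
$$
Revealing $\xi$ shows that a cluster of size $n$ carries information at most $Cn\varrho$.

For a second bound, observe the members one at a time. Let $\mathcal A$ denote the first $k-1$ triples, and let $T$ be the sum of their scores $\dot p_{u,\xi}/p_{u,\xi}$. The predictive density of triple $k$ is $\bar p_k={\rm E}(p_{u,\xi}\mid\mathcal A)\ge c_0\bar f_0$. Its derivative in $u$ is
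$$
{\rm E}(\dot p_{u,\xi}\mid\mathcal A)+{\rm Cov}(p_{u,\xi},T\mid\mathcal A).
$$
By (C.2), this is bounded in absolute value by $C\varrho^{1/2}\bar f_0\{\Theta+{\rm E}(T^2\mid\mathcal A)^{1/2}\}$. Here $\Theta$ is the total variation distance between the posterior and the prior of $\xi$.

By Pinsker's inequality, ${\rm E}\Theta^2$ is at most a constant times the mutual information of $\xi$ and $\mathcal A$. That information is at most $(k-1){\rm E}_\xi{\rm KL}(p_{u,\xi}\,\|\,\bar f_0)\le C(k-1)\varrho$. Also ${\rm E}T^2\le C(k-1)\varrho$. Hence triple $k$ has conditional Fisher information at most $C(k-1)\varrho^2$. By the chain rule, the cluster carries at most $Cn(n-1)\varrho^2$.

Combining the two bounds, cluster $i$ carries information at most
$$
C\min\{n_i\varrho,\ n_i(n_i-1)\varrho^2\}\le2C\varrho^2\omega_in_i(n_i-1).
$$
The total is at most $C\mathcal I$, so we may take $u=c_0\min(\alpha,\mathcal I^{-1/2})$. The larger of the two lower bounds is at least a constant times $\mathcal R$. $\square$

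## Appendix D: Proof of Theorem 4

We combine the normal nonidentifiability of Reiersøl (1950) with moment matching. Related lower bounds for mean shifts are given by Kotekal and Gao (2024).

For small $s>0$, define a second parameter point by
$$
\sigma_X'^2=\sigma_X^2-s^2,\qquad\beta'=\beta_0\sigma_X^2/\sigma_X'^2,\qquad\sigma_1'^2=\sigma_1^2+\beta_0^2\sigma_X^2-\beta'^2\sigma_X'^2,\qquad\sigma_2'=\sigma_2 .
$$
It lies in the neighborhood, and $|\beta'-\beta_0|\ge c_0s^2$. Let the $Z_k$ be independent standard normal variables. Comparing covariances shows that, within a cluster, $(X_k,\log T_k)_k$ has the same law as $(X'_k+sZ_k,\log T'_k)_k$.

Fix an integer $q\ge2$. By Vandermonde invertibility, there are $\lambda_1,\dots,\lambda_q$ with $\sum_j\lambda_jj^m=I(m=2)$ for $m=1,\dots,q$. For any $L>0$, the signed measure $L^{-2}\sum_j\lambda_j\delta_{Lj}$ has these same moments. Let $U^+$ and $U^-$ be compound Poisson variables whose Lévy measures are its positive and negative parts. Fix $L$ so large that $P(U^\pm\ne0)\le\alpha$. The variables $U^+$ and $U^-+Z$ have the same first $q$ cumulants, and hence the same first $q$ moments.

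Use additions $sU^-$ at the original point and $sU^+$ at the second point. Before censoring, the two cluster laws are those of
$$
(X'_k+s(Z_k+U_k^-),\ \log T'_k)_k\qquad\text{and}\qquad(X'_k+sU_k^+,\ \log T'_k)_k .
$$
The normal density of $(X'_k,\log T'_k)_k$ is uniformly nondegenerate for small $s$. Its derivatives of order $q+1$ are therefore bounded in $L^1$. Exchange the added variables one coordinate at a time and apply Taylor's formula. The terms of order at most $q$ cancel, so the cluster laws differ by at most $Cs^{q+1}$ in total variation. Independent censoring cannot increase this distance.

Take $s=N^{-2/(q+1)}$. The laws of the two samples then differ by $O(N^{-1})$, while $|\beta'-\beta_0|\ge c_0N^{-4/(q+1)}$. Choosing $q$ with $4/(q+1)<\gamma$ completes the proof. $\square$

## References

Alqallaf F, Van Aelst S, Yohai VJ, Zamar RH (2009). Propagation of outliers in multivariate data. *Ann. Statist.* 37, 311–331.

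Bhatia K, Jain P, Kamalaruban P, Kar P (2017). Consistent robust regression. *Adv. Neural Inf. Process. Syst.* 30.

Chen M, Gao C, Ren Z (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46, 1932–1960.

Chernozhukov V, Chetverikov D, Demirer M, Duflo E, Hansen C, Newey W, Robins J (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Chiou SH, Kang S, Kim J, Yan J (2014). Marginal semiparametric multivariate accelerated failure time model with generalized estimating equations. *Lifetime Data Anal.* 20, 599–618.

de la Peña VH, Giné E (1999). *Decoupling: From Dependence to Independence.* Springer.

Diakonikolas I, Gao C, Kane DM, Pensia A, Xie D (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Domínguez MA, Lobato IN (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72, 1601–1615.

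Fu L, Yang Z, Zhou Y, Wang Y-G (2021). An efficient Gehan-type estimation for the accelerated failure time model with clustered and censored data. *Lifetime Data Anal.* 27, 679–709. arXiv:2003.03948.

Gassiat É, Le Corff S, Lehéricy L (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 303–323.

Hall P, Zhou X-H (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* 31, 201–224.

He X, Simpson DG (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* 21, 314–337.

Heller G (2007). Smoothed rank regression with censored data. *J. Amer. Statist. Assoc.* 102, 552–559.

Jin Z, Lin DY, Ying Z (2006). Rank regression analysis of multivariate failure time data based on marginal linear models. *Scand. J. Statist.* 33, 1–23.

Kotekal S, Gao C (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

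Lounici K, Pacreau G (2023). Robust covariance estimation with missing values and cell-wise contamination. arXiv:2306.00752.

Reiersøl O (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Salibián-Barrera M, Yohai VJ (2008). High breakdown point robust regression with censored data. *Ann. Statist.* 36, 118–146.

van der Vaart A, Wellner JA (2011). A local maximal inequality under uniform entropy. *Electron. J. Stat.* 5, 192–203.

Wang Y-G, Fu L (2011). Rank regression for accelerated failure time model with clustered and censored data. *Comput. Statist. Data Anal.* 55, 2334–2343.
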